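# Two-Step Look-Ahead Is Asymptotically Optimal When Improvement Is Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-OPT acquisition function plans a batch of $q$ evaluations followed by a single one. This lopsided schedule was adopted to keep computation manageable. We ask how much it loses against the Bayes-optimal policy that makes the same $q+1$ evaluations one at a time. We prove that the relative loss vanishes as improvement becomes rare, provided the Gaussian process is smooth and has one nondegenerate most promising point. In this limit we find the value of the Bellman recursion in closed form, for every horizon and every dimension $d$. It is the largest expected improvement times an explicit product, with one factor for each of the first $d$ additional evaluations. When $q\le d$, every asymptotically optimal policy earns a vanishing share of its reward before its last evaluation. Greedy expected improvement therefore loses a constant factor, as does every schedule that ends with a batch. We also characterize the batches that 2-OPT selects: they are D-optimal designs for a gradient.

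## 1 Introduction

Our setting is the minimization of an expensive function $f$ over a compact set $\mathcal A\subset\mathbb R^d$, using noise-free evaluations and a Gaussian process (GP) model. With $k$ evaluations left, the best policy solves a dynamic program with continuous states and actions [Ginsbourger and Le Riche, 2010]. For $k=1$ it maximizes expected improvement (EI) [Jones et al., 1998]. For larger $k$ it is usually approximated.

Wu and Frazier [2019] made one approximation, 2-OPT, practical. Two details of their method motivate this article. First, for tractability, they place $q$ evaluations in the first stage and only one in the second. Second, they observe that most simulated outcomes often yield no improvement, and they respond with importance sampling. Both details are presented as computational matters. We show that when improvement is rare, their schedule is the right one even with unlimited computation.

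Few optimal multi-step policies are known explicitly. Cashore et al. [2016] compute one for feasibility determination under a one-dimensional Markov prior. One-step lookahead attains 98% of the optimal value in their experiments. Reviewing such results, Frazier [2018, Sect. 4.4] leaves open whether multi-step optimality brings substantial gains more generally. Jiang et al. [2020] compare tractable lower bounds on the multi-step value. We know of no earlier sharp evaluation of this value for smooth GPs at a general fixed horizon.

**Contributions.** We obtain three results as the posterior variance tends to zero.

1. We determine the optimal value at every horizon, including its constant, and show that 2-OPT attains it (Theorem 1).
2. For horizons up to $d+1$, we show that optimal policies must postpone almost all of their reward to the last evaluation (Theorem 2).
3. We give a closed-form limit for 2-OPT and characterize its approximate maximizers (Theorem 3).

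The main new step is an upper bound that covers all adaptive policies and loses no constant factor.

Our proofs draw on several existing ideas. The local quadratic description of a high excursion is classical. So is the determinant that governs the extremum of the entire process [Breitung, 1984, Piterbarg, 1996], and our formula for the value of perfect information is a version of those results. Our tail estimate is an instance of Breiman's [1965] lemma. Our treatment of adaptive Gaussian shifts parallels fully adaptive composition in differential privacy [Smith and Thakurta, 2022]. Adaptivity is also known not to help in linear average-case estimation [Wasilkowski and Woźniakowski, 1984]. In our problem one round of adaptivity helps greatly and further rounds do not. Finally, local Bayesian optimization methods probe a gradient and then take a step by design [Müller et al., 2021]. Here that behavior is derived from the global dynamic program.

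## 2 Look-Ahead When Improvement Is Rare

Sect. 2.1 describes the model, and Sect. 2.2 defines the values we compare.

### 2.1 Gaussian process model

Let $f_0^*$ be the best value observed so far. We write the current posterior as
$$f=\mu_0+\eta F,$$
where $F$ is a centered GP with standard deviation $\sigma(x)$. We hold $f_0^*$, $\mu_0$ and $F$ fixed and let $\eta\to0$. Put $\Delta=\mu_0-f_0^*$ and $z=\Delta/\sigma$, with $z=\infty$ where $\sigma=0$. Throughout, we assume:

- **(A1)** The mean $\mu_0$ and the paths of $F$ are continuous, $\Delta\ge0$, and $|F|\le C\Delta$ on $\mathcal A$ for an almost surely finite random variable $C$.
- **(A2)** The function $z$ attains a finite minimum $\beta$ at an interior point $x^*$. Its infimum outside any neighborhood of $x^*$ exceeds $\beta$.
- **(A3)** At $x^*$, the mean $\mu_0$ and almost every path of $F$ are differentiable, and $z$ is twice differentiable. The following matrices are positive definite:
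$$H=\frac{\nabla^2z(x^*)}{z(x^*)},\qquad \Lambda=\frac{\operatorname{Cov}(\nabla f(x^*)\mid f(x^*))}{\operatorname{Var}f(x^*)}.$$

The bound in (A1) is automatic when $\Delta>0$ on $\mathcal A$. For example, if $\Delta\ge0$ vanishes only at the incumbent, it suffices to remove a neighborhood of the incumbent or to subtract a margin from $f_0^*$. The bound also allows an incumbent at which local search has converged. This means that the paths are $C^2$, that $F$ and $\nabla F$ vanish there, and that the incumbent is a nondegenerate minimum and the only zero of $\Delta$.

Let $\kappa_1\ge\dots\ge\kappa_d>0$ be the eigenvalues of $H^{-1}\Lambda$, with $H$-orthogonal eigenvectors $v_1,\dots,v_d$. A large $\kappa_i$ means that, along $v_i$, the slope of $f$ is uncertain while the prospects of improvement change slowly. Define
$$\Gamma_q=\prod_{i=1}^{\min(q,d)}\sqrt{1+\kappa_i}.$$
None of these quantities depends on $\eta$.

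### 2.2 Two-step and multi-step values

A policy chooses points $x^{(1)},x^{(2)},\dots$, each a measurable function of earlier observations and possibly of independent randomness. Its improvement after $j$ evaluations is
$$\mathcal I_j=\max_{i\le j}\,(f_0^*-f(x^{(i)}))^+.$$
Let $V_k$ be the supremum of $\mathbb E\,\mathcal I_k$ over all policies. Thus $\mathrm{EI}^*:=V_1$ is the largest expected improvement. Every $V_k$ is at most the value of perfect information, $V_\infty:=\mathbb E(f_0^*-\min f)^+$.

For a batch $X_1$ of $q$ points, the acquisition function of Wu and Frazier [2019] is
$$\text{2-OPT}(X_1)=\mathrm{EI}_0(X_1)+\mathbb E\Big[\sup_{x\in\mathcal A}\mathrm{EI}_1(x)\Big].$$
Here $\mathrm{EI}_0(X_1)$ is the expected improvement of the batch, and $\mathrm{EI}_1$ is EI after the batch has been observed. We set their separation parameter $\delta$ to zero, as they do in practice. Equivalently, $\text{2-OPT}(X_1)$ is the supremum of $\mathbb E\,\mathcal I_{q+1}$ over policies that begin with $X_1$.

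Policies and batches may depend on $\eta$. We call policies with $k$ evaluations *asymptotically optimal* along a sequence $\eta\to0$ if $\mathbb E\,\mathcal I_k/V_k\to1$.

## 3 Asymptotic Optimality of 2-OPT

We first compute the optimal value and then describe the policies that attain it. Proofs appear in the supplement.

### 3.1 The value of every horizon

**Theorem 1.** *Assume (A1)–(A3). For every $q\ge1$,*
$$\lim_{\eta\to0}\frac{\sup_{|X_1|=q}\text{2-OPT}(X_1)}{\mathrm{EI}^*}=\lim_{\eta\to0}\frac{V_{q+1}}{\mathrm{EI}^*}=\Gamma_q,\qquad \lim_{\eta\to0}\frac{V_\infty}{\mathrm{EI}^*}=\Gamma_d.$$

Two stages thus achieve what $q+1$ stages achieve. Each additional evaluation multiplies the value by the next factor $\sqrt{1+\kappa_i}$. With $q=d$, 2-OPT does as well to leading order as an oracle that sees all of $f$.

**Theorem 2.** *Assume (A1)–(A3) and $1\le q\le d$. Asymptotically optimal policies with $q+1$ evaluations satisfy $\mathbb E\,\mathcal I_q=o(\mathrm{EI}^*)$.*

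At these horizons, $\limsup\mathbb E\,\mathcal I_{q+1}/V_{q+1}<1$ for two familiar kinds of policy.

- Policies that begin at a maximizer of EI, since they have $\mathbb E\,\mathcal I_q\ge\mathrm{EI}^*$.
- Policies that choose their last two points together. If they were asymptotically optimal along a subsequence, applying Theorem 2 to both orderings of those points would make the total value $o(\mathrm{EI}^*)$.

In particular, "$q$, then one" is the only lossless way to divide $q+1$ evaluations between two stages.

### 3.2 The batches that 2-OPT selects

Two summaries of a batch matter:
$$s^2=\frac{\operatorname{Var}(f(x^*)\mid f(X_1))}{\operatorname{Var}f(x^*)},\qquad J=\Lambda-\frac{\operatorname{Cov}(\nabla f(x^*)\mid f(x^*),f(X_1))}{\operatorname{Var}f(x^*)}.$$
The first measures how uncertain $f(x^*)$ remains. The second measures what the batch would reveal about the gradient if $f(x^*)$ were known.

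**Theorem 3.** *Assume (A1)–(A3), fix $1\le q\le d$, and consider batches of $q$ points.*

*(a) If $s/\eta\to\infty$, then*
$$\text{2-OPT}(X_1)/\mathrm{EI}^*=\det(I+H^{-1}J)^{1/2}+o(1).\tag{1}$$

*(b) The batches maximize 2-OPT up to a factor $1-o(1)$ if and only if $s/\eta\to\infty$ and $\det(I+H^{-1}J)\to\Gamma_q^2$. One such choice is*
$$X_1=\{x^*+rv_1,\dots,x^*+rv_q\},\qquad r\to0,\quad r/\eta\to\infty.\tag{2}$$

*(c) Every point $x$ of the batches in (b) satisfies $|x-x^*|/\eta\to\infty$ and*
$$\operatorname{Var}(f(x)\mid f(x^*),\nabla f(x^*))/\operatorname{Var}f(x)\to0.$$
*Hence $x\to x^*$ whenever this ratio is bounded away from zero outside each neighborhood of $x^*$.*

The batch (2) is a forward-difference stencil whose base point is never evaluated. On the rare outcomes that matter, $f(x^*)$ is within order $\eta^2$ of $f_0^*$, so the planner may use $f_0^*$ as the base value. The proof shows that an asymptotically optimal second stage evaluates at the Newton-type point
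$$x^*-\Delta(x^*)^{-1}(H+J)^{-1}\,\mathbb E\big[\nabla f(x^*)\mid f(X_1),\,f(x^*)=f_0^*\big]\tag{3}$$
whenever this point lies in $\mathcal A$.

## 4 Examples

**Every spectrum occurs.** Take $\mathcal A=[-1,1]^d$, let $F$ have kernel $e^{-|x-x'|^2/2}$, and let $\Delta(x)=1+\sum_i x_i^2/(2\kappa_i)$. Then $\Lambda=I$ and $H^{-1}=\operatorname{diag}(\kappa_i)$. With $d=10$ and all $\kappa_i=3$, ten simultaneous evaluations followed by one more are worth $(1024+o(1))\,\mathrm{EI}^*$. No number of sequential evaluations improves this constant. Eleven simultaneous evaluations are worth at most $11\,\mathrm{EI}^*$.

**Ties.** The uniqueness of $x^*$ cannot be dropped.

**Proposition 1.** *Let $d\ge4$. Place $d$ independent copies of the preceding example, with all $\kappa_i=d^2-1$, on disjoint cubes. Then*
$$\liminf_{\eta\to0}\frac{V_{2d+1}}{\sup_{|X_1|=2d}\text{2-OPT}(X_1)}\ge\frac d3.$$

## 5 Conclusions

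When improvement is rare and has one most likely location, 2-OPT asymptotically solves the full multi-step problem. Its batch measures the most valuable gradient directions, and its last evaluation collects the reward. These results are limits for a single planning problem. We have not proved a rate in $\eta$ or analyzed repeated use of 2-OPT. The optimal value under ties also remains undetermined.

---

# Supplementary Material

## A Proof of Theorem 1

After an affine change of coordinates, we may assume that $x^*=0$, that the $v_i$ are the coordinate vectors, and that
$$H+\Lambda=I,\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\lambda_i=\kappa_i/(1+\kappa_i).$$
Then $\Gamma_q=\prod_{i\le q}(1-\lambda_i)^{-1/2}$ for $q\le d$.

By (A1), $\beta>0$. Put $u=\beta/\eta$ and $a=-\beta F/\Delta$, with $a=0$ where $\Delta=0$. The process $a$ has bounded paths and standard deviation $\beta/z\le1$, and
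$$f_0^*-f=\Delta\,(a-u)/u.$$
We measure all improvements in units of $\Delta(0)/u$. The improvement at $x$ is then $w(x)(a(x)-u)^+$, where $w=\Delta/\Delta(0)$.

Let $N=a(0)$, which is standard normal, and let $G=\nabla a(0)$. Almost sure convergence of jointly Gaussian variables implies convergence in $L^2$, so $a$ is also $L^2$-differentiable at $0$. Its variance is largest there, so $G$ is independent of $N$. It follows that $\operatorname{Cov}G=\Lambda$.

Write $a(x)=c(x)N+b(x)$, where $c$ is deterministic and $b$ is independent of $N$. Since $\operatorname{Var}a(x)=1-x^THx+o(|x|^2)$,
$$b(x)=x^TG+o(|x|)\ \text{ a.s. and in }L^2,\qquad c(x)=1-\tfrac12|x|^2+o(|x|^2).\tag{4}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(u)=\mathbb E(N-u)^+\sim\varphi(u)/u^2$.

We use the Borell–TIS inequality [Adler and Taylor, 2007, Theorem 2.1.1]. It states that a centered separable GP $g$ with bounded paths and variance at most $v$ has $\mathbb E\sup g<\infty$ and
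$$\mathbb P(\sup g>\mathbb E\sup g+t)\le e^{-t^2/(2v)},\qquad t>0.$$
If $v<1$, it follows that $\mathbb E(\sup g-u)^+=o(\psi(u))$, and we call $g$ *negligible*. By (A2), $a$ is negligible outside any neighborhood of $0$. Since $w$ is bounded and $w(x)\to1$ as $x\to0$, we obtain $\mathrm{EI}^*\sim\psi(u)$.

We begin with three lemmas.

**Lemma 1.** *Let $S\ge0$ be independent of $N$, with $\mathbb Ee^{pS}<\infty$ for some $p>1/2$. As $u\to\infty$,*
$$\mathbb P(N^2+S>u^2)\sim2\,\mathbb E[e^{S/2}]\,\frac{\varphi(u)}u,\qquad \mathbb E\big(\sqrt{N^2+S}-u\big)^+\sim2\,\mathbb E[e^{S/2}]\,\psi(u).$$

*Proof.* For $t\ge0$, $\mathbb P(N^2>t)$ is within constant factors of $(1+t)^{-1/2}e^{-t/2}$. For fixed $S$, the ratio $\mathbb P(N^2>t-S\mid S)/\mathbb P(N^2>t)$ is therefore at most a constant times $(1+S)^{1/2}e^{S/2}$. It tends to $e^{S/2}$ as $t\to\infty$. Dominated convergence gives the first claim, and integrating the tail gives the second. $\square$

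**Lemma 2.** *Let $\zeta_1,\dots,\zeta_k$ be adapted to a filtration $(\mathcal F_j)$. Suppose that, given $\mathcal F_{j-1}$, $\zeta_j$ is normal with mean $\gamma_j$ and a fixed variance $m>0$. Suppose also that $\sum_j\gamma_j^2\le|\theta|^2$ for an $\mathcal F_0$-measurable $\theta\in\mathbb R^k$. Given $\mathcal F_0$, the sum $\sum_j\zeta_j^2$ is then stochastically dominated by $|\theta+\sqrt m\,N'|^2$, where $N'$ is an independent standard normal vector in $\mathbb R^k$.*

*Proof.* Let $T_n(\rho,t)$ be the probability that a $\mathcal N(v,mI_n)$ vector has squared norm above $t$, where $|v|^2=\rho$. Rotation invariance makes this well defined. Put $\rho_j=|\theta|^2-\sum_{i\le j}\gamma_i^2$. We show by backward induction that, for all $t$,
$$\mathbb P\Big(\sum_{i>j}\zeta_i^2>t\,\Big|\,\mathcal F_j\Big)\le T_{k-j}(\rho_j,t).$$
For $j=k-1$, this holds because $\gamma_k^2\le\rho_{k-1}$ and $T_1$ is nondecreasing in $\rho$. For the inductive step, note that $\rho_j$ is already $\mathcal F_{j-1}$-measurable. Therefore
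$$\mathbb E\big[T_{k-j}(\rho_j,t-\zeta_j^2)\mid\mathcal F_{j-1}\big]=T_{k-j+1}(\rho_j+\gamma_j^2,t)=T_{k-j+1}(\rho_{j-1},t).\qquad\square$$

Now fix $1\le q\le d$ and put $k=q+1$. Fix $\epsilon\in(0,1)$ with $(1+\epsilon)\lambda_1<1$. Set
$$N_0=N,\quad m_0=1,\qquad N_i=G_i/\sqrt{\lambda_i},\quad m_i=(1+\epsilon)\lambda_i\quad(1\le i\le q),$$
and write $m=m_q$. Decompose $a(x)=\sum_{i=0}^q\alpha_i(x)N_i+a^\perp(x)$, with $a^\perp$ independent of the $N_i$. Define
$$h(x)=\Big(\frac{\alpha_0(x)}{\sqrt{m_0}},\dots,\frac{\alpha_q(x)}{\sqrt{m_q}},\frac{a^\perp(x)}{\sqrt m}\Big)\in\mathbb R^k\oplus L^2,\qquad Q=\sum_{i=0}^qm_iN_i^2.$$
Thus $h$ is a deterministic map into a Hilbert space. Lemma 1 applies to $Q$, with $\mathbb Ee^{S/2}$ equal to
$$\Gamma_{q,\epsilon}:=\prod_{i=1}^q(1-m_i)^{-1/2},$$
which tends to $\Gamma_q$ as $\epsilon\to0$.

**Lemma 3.** *On a sufficiently small ball $U$ about $0$, we have $\|h(x)\|^2\le1-\epsilon|x|^2/4$, $w\le1+\epsilon$ and $c\ge1/2$.*

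*Proof.* By (4), $\alpha_0^2=c^2=1-|x|^2+o(|x|^2)$ and $\alpha_i=\sqrt{\lambda_i}\,x_i+o(|x|)$ for $i\ge1$. Also $\operatorname{Var}a^\perp(x)=\sum_{i>q}\lambda_ix_i^2+o(|x|^2)$. Since $\lambda_i\le\lambda_q$ for $i>q$,
$$\|h(x)\|^2\le1-|x|^2+\frac{|x|^2}{1+\epsilon}+o(|x|^2).$$
This gives the first bound. The other two follow from continuity at $0$. $\square$

### A.1 Upper bound for adaptive policies

On an enlarged probability space, write $\sqrt{m_i}\,N_i=\theta_i+\sqrt m\,N_i'$ for $0\le i\le q$. Here $\theta_i\sim\mathcal N(0,m_i-m)$ and $N_i'\sim\mathcal N(0,1)$ are mutually independent and independent of $a^\perp$. Given $\theta\in\mathbb R^k$, the process $a$ is Gaussian with mean $\langle\theta,h(x)\rangle$ and kernel $m\langle h(x),h(x')\rangle$.

Take any policy with $k$ evaluations. Apply Gram–Schmidt to $h(x^{(1)}),\dots,h(x^{(k)})$, obtaining orthonormal vectors $e_j$ with $\langle h(x^{(j)}),e_j\rangle\ge0$. Let $\zeta_j$ be the linear combination of $a(x^{(1)}),\dots,a(x^{(j)})$ with the coefficients that produce $e_j$. If $h(x^{(j)})$ lies in the span of its predecessors, instead take $e_j$ in a new orthogonal dimension and let $\zeta_j$ be an independent $\mathcal N(0,m)$ variable. In either case, almost surely,
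$$a(x^{(j)})=\sum_{i\le j}\langle h(x^{(j)}),e_i\rangle\,\zeta_i.\tag{5}$$

Let $\mathcal F_j$ be generated by $\theta$, the policy's randomization and $\zeta_1,\dots,\zeta_j$. Then $x^{(j)}$ and $e_j$ are $\mathcal F_{j-1}$-measurable. The usual sequential GP update shows that, given $\mathcal F_{j-1}$, $\zeta_j$ is normal with mean $\gamma_j=\langle\theta,e_j\rangle$ and variance $m$. Bessel's inequality gives $\sum_j\gamma_j^2\le|\theta|^2$.

Put $R_j=(\sum_{i\le j}\zeta_i^2)^{1/2}$ and $B=\{\theta_0>0\}$. Since $|\theta+\sqrt m\,N'|^2=Q$, Lemma 2 and symmetry give
$$\mathbb E[g(R_k);B]\le\tfrac12\,\mathbb E\,g(\sqrt Q)\qquad\text{for every nondecreasing }g\ge0.\tag{6}$$

Let $M_j$ be the largest of the values $(a(x^{(i)})-u)^+$ with $i\le j$ and $x^{(i)}\in U$, or $0$ if there are none. By (5), Lemma 3 and Cauchy–Schwarz, $M_j\le(R_j-u)^+$.

Outside $U$, the process $a$ is negligible. On the complement of $B$, we have $a\le a-\theta_0c$ throughout $U$. The latter process is also negligible on $U$, because its variance is
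$$\operatorname{Var}a-(1-m)c^2\le1-(1-m)/4.$$
Uniformly over policies and $j\le k$, we conclude that
$$\mathbb E\,\mathcal I_j\le(1+\epsilon)\,\mathbb E[M_j;B]+o(\psi(u))\le(1+\epsilon)\,\mathbb E[(R_j-u)^+;B]+o(\psi(u)).\tag{7}$$
By (6) and Lemma 1, $\limsup V_{q+1}/\psi(u)\le(1+\epsilon)\Gamma_{q,\epsilon}$. Letting $\epsilon\to0$ gives the upper bound $\Gamma_q$ for $q\le d$.

### A.2 Upper bound under perfect information

Take $q=d$, and put $\omega=\sup_{x\in U\setminus\{0\}}|a^\perp(x)|/|x|$. This variable is finite and independent of $N_0,\dots,N_d$. By (4), as $U$ shrinks, $\omega$ decreases to $0$ almost surely and the largest variance of $a^\perp(x)/|x|$ tends to $0$. Borell–TIS gives $\mathbb Ee^{4\omega^2/\epsilon}<\infty$ for small $U$. Dominated convergence then gives $\mathbb Ee^{2\omega^2/\epsilon}\to1$ as $U$ shrinks.

Lemma 3 and Cauchy–Schwarz show that $a\le(Q+4\omega^2/\epsilon)^{1/2}$ on $U$. When $N\le0$, we have $a\le b$ on $U$, and $b$ is negligible there. Symmetry in $N$ and Lemma 1 yield
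$$\limsup V_\infty/\psi(u)\le(1+\epsilon)\,\Gamma_{d,\epsilon}\,\mathbb Ee^{2\omega^2/\epsilon}.$$
Shrinking $U$ and then letting $\epsilon\to0$ gives the upper bound $\Gamma_d$.

### A.3 The value of a batch

Substitute $N=u+y/u$ and $x=t/u$. Let $\nu$ be the product of $e^{-y}dy$ on $\mathbb R$ and the law of $b$. Define
$$Y_u(t)=e^{-y^2/(2u^2)}\,w(t/u)\,\big[u^2(c(t/u)-1)+y\,c(t/u)+u\,b(t/u)\big]^+,$$
with $Y_u(t)=0$ if $t/u\notin\mathcal A$. For any policy, this substitution gives exactly
$$\mathbb E\,\mathcal I_j=\frac{\varphi(u)}{u^2}\int\max_{i\le j}Y_u(ux^{(i)})\,d\nu.$$
Let $Y(t)=(y+t^TG-|t|^2/2)^+$. We claim that
$$\int\sup_t|Y_u(t)-Y(t)|\,d\nu\to0.\tag{8}$$

By (4), $Y_u\to Y$ locally uniformly, for $\nu$-almost every $(y,b)$. By (4), (A1), (A2) and compactness, $c(x)\le1-c_0|x|^2$ and $|b(x)|\le C_1|x|$ on $\mathcal A$, with $c_0>0$ and $C_1$ almost surely finite. The bracket defining $Y_u$ is thus at most $-c_0|t|^2+|y|+C_1|t|$. Hence the convergence is uniform in $t$.

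Since $\int e^{-y}(y+v)^+dy=e^v$ for real $v$, we have $\int\sup Y\,d\nu=\mathbb Ee^{|G|^2/2}=\Gamma_d$. Sect. A.2 shows that $\limsup\int\sup Y_u\,d\nu\le\Gamma_d$. Fatou's lemma, applied to $\sup Y_u+\sup Y-\sup|Y_u-Y|\ge0$, proves (8).

Now consider batches with $us\to\infty$. Let $\mathcal V$ be the span of $\{a(x):x\in X_1\}$, of dimension $n\le q$. Its $L^2$-distance from $N$ is $s>0$. It therefore has a basis given by the components of $W+\ell N$, where $W$ is a standard normal vector in $\mathbb R^n$ that is linear in $b$, and $\ell\in\mathbb R^n$. We have $s^2=1/(1+|\ell|^2)$, so $|\ell|/u\to0$. Observing the batch is equivalent to observing $W+\ell y/u$. Write $G=D^TW+G'$, with $G'$ independent of $W$. Then $D^TD=J$ and $\|D\|\le1$.

For $x\in X_1$, (4) and the bound on the variance of $a$ give
$$s\le\|a(x)-N\|_{L^2}\le C_2|x|\tag{9}$$
for a constant $C_2$. So $t=ux$ tends to infinity, and $\int Y(t)\,d\nu=e^{-t^THt/2}\to0$. The batch's own improvement thus contributes $o(\mathrm{EI}^*)$, and (8) gives
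$$\frac{\text{2-OPT}(X_1)}{\mathrm{EI}^*}=\sup_\tau\int Y\big(\tau(W+\ell y/u)\big)\,d\nu+o(1),\tag{10}$$
where $\tau$ ranges over measurable maps from $\mathbb R^n$ to $\mathbb R^d$.

We next remove the shift $\xi=\ell y/u$. Fix $y$, and let
$$\Psi(t,g)=\big(y+|g|^2/2-|t-g|^2/2\big)^+,$$
so that $Y(t)=\Psi(t,G)$. Translating $W$ gives
$$\mathbb E\,\Psi(\tau(W+\xi),G)=\mathbb E\big[\Psi(\tau(W),G-D^T\xi)\,e^{\xi^TW-|\xi|^2/2}\big].$$
We have $\Psi\le|y|+|g|^2/2$. Where $\Psi>0$, we also have $|\nabla_g\Psi|=|t|\le2|g|+\sqrt{2|y|}$. Neither bound involves $t$. The last expectation therefore differs from $\mathbb E\,\Psi(\tau(W),G)$ by $o(1)$, uniformly in $\tau$. Both expectations are at most $\mathbb E(y+|G|^2/2)^+$, which is integrable against $e^{-y}dy$. By dominated convergence we may drop the shift in (10).

Integrating over $y$ and then over $G'$, whose covariance is $\Lambda-J$, we obtain
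$$\int Y(\tau(W))\,d\nu=\mathbb E\exp\Big(\tau(W)^TD^TW-\tfrac12\tau(W)^T(H+J)\,\tau(W)\Big).$$
The pointwise maximizer is $\tau(W)=(H+J)^{-1}D^TW$. Applied to the observed vector $W+\ell y/u$, this is the rule (3). Its value is
$$\det\big(I_n-D(H+J)^{-1}D^T\big)^{-1/2}=\det(I+H^{-1}J)^{1/2}.$$
This proves (1).

For the batch (2), $\mathcal V$ is spanned by the variables $b(rv_i)/r+c(rv_i)N/r$, and $b(rv_i)/r\to G_i$ in $L^2$. Thus $|\ell|=O(1/r)$, so $us\to\infty$, and $J\to\operatorname{diag}(\lambda_1,\dots,\lambda_q,0,\dots,0)$. By (1), $\text{2-OPT}(X_1)/\mathrm{EI}^*\to\Gamma_q$. For $q>d$, add arbitrary points to the stencil with $d$ points, which cannot reduce its value. Since $\text{2-OPT}(X_1)\le V_{q+1}\le V_\infty$, the bounds of Sects. A.1 and A.2 complete the proof. $\square$

## B Proof of Theorem 2

We keep the notation of Sect. A.1 and study the slack
$$\Xi=\big((R_k-u)^+-M_k\big)\mathbf 1_B\ge0.$$
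For asymptotically optimal policies, (6), (7), Lemma 1 and Theorem 1 give
$$\limsup\mathbb E\,\Xi/\psi(u)\le\delta_\epsilon:=\Gamma_{q,\epsilon}-\Gamma_q/(1+\epsilon),$$
and $\delta_\epsilon\to0$ as $\epsilon\to0$.

Fix $L>0$. Split $B\cap\{R_q>u\}$ into the event $B_1$ on which $R_q^2+\gamma_k^2>u^2+L^2$, and the remainder $B_2$. Both belong to $\mathcal F_q$.

Given $\mathcal F_q$, we have $|\zeta_k|\ge|\gamma_k|$ with probability at least $1/2$. Using $R_k\ge R_q$, then (6), then Lemma 1 at level $\sqrt{u^2+L^2}$, we find
$$\begin{aligned}\mathbb E[R_q-u;B_1]&\le2\,\mathbb E\big[R_k-u;\,B,\ R_k^2>u^2+L^2\big]\\&\le\mathbb E\big[\sqrt Q-u;\ Q>u^2+L^2\big]\sim\Gamma_{q,\epsilon}\,(2+L^2)\,e^{-L^2/2}\,\psi(u).\end{aligned}$$

On $B_2$ we have $R_q-u\le L^2/(2u)$ and $|\gamma_k|\le L$. There, the conditional probability that $\zeta_k\le-1$ is at least
$$p_L=\Phi\big(-(1+L)/\sqrt{\lambda_q}\big),$$
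which does not depend on $\epsilon$. When $\zeta_k\le-1$, the last term of (5) for $j=k$ is nonpositive, so $M_k\le R_q-u$. For large $u$ this implies
$$\Xi\ge R_k-R_q\ge\sqrt{R_q^2+1}-R_q\ge\frac1{3u}.$$
Hence $\mathbb E\,\Xi\ge p_L\,\mathbb P(B_2)/(3u)$, and so $\mathbb E[R_q-u;B_2]\le3L^2\,\mathbb E\,\Xi/(2p_L)$.

Adding the two estimates,
$$\limsup_{u\to\infty}\frac{\mathbb E[(R_q-u)^+;B]}{\psi(u)}\le\Gamma_{q,\epsilon}(2+L^2)e^{-L^2/2}+\frac{3L^2}{2p_L}\,\delta_\epsilon.$$
Letting $\epsilon\to0$ and then $L\to\infty$ gives
$$\lim_{\epsilon\to0}\ \limsup_{u\to\infty}\ \mathbb E[(R_q-u)^+;B]/\psi(u)=0.\tag{11}$$
The theorem follows from (7) with $j=q$. $\square$

## C Proof of Theorem 3

Sect. A.3 proved part (a) and verified the batch (2). Given (a) and Theorem 1, part (b) requires only that approximate maximizers of 2-OPT satisfy $us\to\infty$. Such batches, followed by a nearly optimal second stage, are asymptotically optimal policies. So (11) holds for them.

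The variable $\hat N=\mathbb E[N\mid f(X_1)]$ is a linear combination of the $a(x)$ with $x\in X_1$. Let $\hat h$ be the same combination of the $h(x)$. By (5), $|\hat N|\le\|\hat h\|R_q$. Now $\hat N$ equals $(1-s^2)N$ plus an orthogonal term of variance $s^2(1-s^2)$. Since every $m_i\ge\lambda_q$, we get $\|\hat h\|^2\le1+s^2/\lambda_q$. Symmetry of $(\hat N,\theta_0)$ then gives, when $s<1$,
$$\mathbb E[(R_q-u)^+;B]\ge\varsigma\,\psi(u/\varsigma),\qquad\varsigma^2=\frac{1-s^2}{1+s^2/\lambda_q}.$$
Suppose $us\le C_3$ along a subsequence. The right side is then at least $\big(e^{-C_3^2(1+1/\lambda_q)/2}-o(1)\big)\psi(u)$. This constant does not depend on $\epsilon$, which contradicts (11). Part (b) follows.

The first claim of (c) follows from (b) and (9). For the second, let $P=\operatorname{Cov}(W,\Lambda^{-1/2}G)$, an $n\times d$ matrix of norm at most one. Since $D=P\Lambda^{1/2}$,
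$$\det(I+H^{-1}J)=\det\big(I_n+P\operatorname{diag}(\kappa_i)P^T\big).$$
The $i$th largest eigenvalue of $P\operatorname{diag}(\kappa_i)P^T$ is at most $\kappa_i$. Convergence of the determinant to $\Gamma_q^2$ therefore forces $n=q$ eventually, and forces each eigenvalue to converge to its bound. By Cauchy–Binet,
$$\det\big(P\operatorname{diag}(\kappa_i)P^T\big)\le\kappa_1\cdots\kappa_q\det(PP^T).$$
So $\det(PP^T)\to1$, and hence $\operatorname{Cov}(W\mid N,G)=I-PP^T\to0$. Each $a(x)$ with $x\in X_1$ is a nonzero linear combination of the orthonormal variables $N,W_1,\dots,W_q$. It follows that $\operatorname{Var}(a(x)\mid N,G)/\operatorname{Var}a(x)\to0$. $\square$

## D Proof of Proposition 1

Each copy satisfies (A1)–(A3), has $\Gamma_q=d^{\min(q,d)}$, and has the same $\mathrm{EI}^*$ as the union.

Consider the policy that evaluates the $d$ centers and then runs (2)–(3), with $q=d$, in the cube whose center has the lowest value. It selects a given cube whenever that cube has $N>u/2$ and all others have $N\le u/2$. The condition on the other cubes is independent of this cube and has probability tending to one. By (8), outcomes with $N\le u/2$ in this cube contribute only $o(\mathrm{EI}^*)$ to its improvement. Summing over the $d$ disjoint events gives
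$$V_{2d+1}\ge(d^{d+1}-o(1))\,\mathrm{EI}^*.$$

Now let a batch place $q_j$ points in cube $j$, with $\sum_jq_j=2d$. Seen from cube $j$, the two-stage policy is a randomized policy with at most $q_j+1$ evaluations. The total improvement is at most the sum of the improvements in the cubes, and at most two cubes have $q_j\ge d$. Theorem 1 therefore gives, uniformly in the batch,
$$\text{2-OPT}(X_1)\le\big(2d^d+d\cdot d^{d-1}+o(1)\big)\mathrm{EI}^*=(3d^d+o(1))\,\mathrm{EI}^*.\qquad\square$$
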